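\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}{Definition}

\newenvironment{proof}{\noindent {\textbf{Proof }}}{$\Box$ \medskip}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mbZ}{\mathbb{Z}}

\begin{document}
\title{\bf On the rank of quantum correlated equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wei and Zhang characterized the quantum correlated equilibria (QCE) of a strategic game by semidefinite inequalities, and asked about the special case of pure states. We determine how far the rank of a QCE can be lowered in two-player games. Let $p$ be a joint distribution with no two rows and no two columns proportional. In the worst game that has $p$ as a correlated equilibrium, the least rank of a QCE with outcome $p$ is the maximum degree of the support graph of $p$. If the players may also hold ancillas of any finite dimension, it lies between $\lambda$ and $(1+o(1))\lambda$, where $\lambda$ is the spectral radius of that graph and the error term vanishes as $\lambda\to\infty$. For $m\times m$ games the worst-case rank is exactly $m$, with or without ancillas. For every power of two $N\ge2$, we also give a game with fewer than $4N$ strategies per player in which a QCE of rank $N$ pays both players $1$, while every QCE of smaller rank pays both $0$. Finally, for $\epsilon$-approximate equilibria with ancillas and payoffs in $[0,1]$, we show that the worst-case rank is $\Theta(\min\{m,1/\epsilon^2\})$.
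\end{abstract}

\section{Introduction}

In a strategic game, each player chooses a strategy and is paid according to the choices of all. A correlated equilibrium (CE), introduced by Aumann~\cite{Aum74}, is a distribution $p$ from which a referee can draw private recommendations that every player is willing to follow. Such recommendations can pay much more than independent play. They rely, however, on each player knowing no more than she is told.

In the quantum model of Zhang~\cite{Zha10}, the referee distributes a state $\rho$, and the players find their strategies by measuring it. The state is a quantum correlated equilibrium (QCE) if nobody profits from a local operation before the measurement. Zhang showed that the diagonal state $\sum_s p(s)\ket{s}\bra{s}$ of a CE is always a QCE, while the superposition $\sum_s\sqrt{p(s)}\ket{s}$ can be far from one. Wei and Zhang~\cite{WZ11} then characterized all QCE by semidefinite inequalities, and asked whether their condition becomes simpler for pure states.

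This raises the question of what a theory of pure, or nearly pure, equilibria can cover. \emph{How small can the rank of a solution to the Wei--Zhang inequalities be, if it must have a given outcome or a given payoff?} The rank is the least dimension of a register that purifies $\rho$, so it measures what the referee has to keep away from the players. The diagonal state has rank equal to the support size of $p$, which is up to $m^2$ in an $m\times m$ game. In the other direction, Deckelbaum~\cite{Dec11} found a CE of a $2\times2$ game that no pure state implements, even when the players hold entangled ancillas. We know of no earlier lower bound above $2$ for equilibria with ancillas.

We answer the question for two players. View $p$ as a matrix with no zero row or column, and call it \emph{reduced} if no two rows and no two columns are proportional. Its \emph{support graph} joins row $i$ to column $j$ when $p_{ij}>0$. A game that has $p$ as a CE may contain further strategies that $p$ never recommends. All ancillas are finite-dimensional, with no bound on the dimension.

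\begin{Thm}\label{thm: main}
Let $p$ be reduced, and let its support graph have maximum degree $\Delta$ and spectral radius $\lambda$.
\begin{enumerate}
\item There is a two-player game with $p$ as a CE in which every QCE with outcome $p$ has rank at least $\Delta$ if there are no ancillas, and at least $\lambda$ if ancillas are allowed.
\item There are a state without ancillas of rank $\Delta$, and a state with ancillas of rank at most
\[
\Big(1+O\Big(\frac{(\log\log\lambda)^2}{\log\lambda}\Big)\Big)\lambda \qquad (\lambda\to\infty),
\]
each of which is a QCE with outcome $p$ in every game that has $p$ as a CE. The implied constant is absolute.
\end{enumerate}
\end{Thm}

The diagonal state, the best state without ancillas and the best state with ancillas thus correspond to three parameters of one graph: its number of edges, its maximum degree and, asymptotically, its spectral radius. For a reduced $2\times n$ distribution of full support these are $2n$, $n$ and $\sqrt{2n}$. In terms of the size of the game, the answer is exact.

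\begin{Thm}\label{thm: m}
Every CE of a two-player game with at most $m$ strategies per player is the outcome of a QCE of rank at most $m$ without ancillas. For every $m\ge2$, the $m\times m$ coordination game has a CE that is not the outcome of any QCE of rank less than $m$, even with ancillas.
\end{Thm}

The case $m=2$ of the lower bound is Deckelbaum's example, up to relabeling. One might hope that low rank loses only some particular distributions and still reaches good payoffs. The next theorem rules this out.

\begin{Thm}\label{thm: payoff}
For every power of two $N\ge2$ there is a symmetric two-player game, with $4N-2$ strategies per player and payoffs in $\{-1,0,1,2\}$, in which the following hold.
\begin{enumerate}
\item Some QCE of rank $N$ without ancillas pays both players $1$.
\item Every QCE of rank less than $N$, even with ancillas, pays both players $0$.
\item Every $\epsilon$-QCE of rank at most $N/2$, even with ancillas, pays each player at most $302\,\epsilon\sqrt N$.
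\end{enumerate}
\end{Thm}

We also show that the scale $\epsilon\approx1/\sqrt N$ in the last item is optimal. With ancillas and payoffs in $[0,1]$, the worst-case rank needed to implement a CE as an $\epsilon$-QCE is $\Theta(\min\{m,1/\epsilon^2\})$ (Corollary~\ref{cor: approx}).

The lower bounds in Theorems~\ref{thm: main} and~\ref{thm: m} start from the duality argument of~\cite{WZ11}, which turns every tie between two strategies into an operator equation. The upper bound with ancillas is an explicit construction that can be seen as a quantum edge coloring. The ancilla dimensions follow the Perron vector of the graph, and the two ends of an edge choose their colors independently. Theorem~\ref{thm: payoff} needs a different argument, since ranks of reduced states are not stable under small errors. We use weighted Hilbert--Schmidt norms in their place.

Several earlier works are close to ours. Salvail, Schaffner and Sot\'akov\'a~\cite{SSS15} showed that pure states implementing a nontrivial two-party distribution must leak information, and that a trusted third party does not let the players amplify a cryptographic primitive. Our private states in Section~\ref{sec: condition} are a form of their non-leaking embeddings. Winkler and Wullschleger~\cite{WW12} bounded from below the trusted randomness needed for oblivious transfer, also in quantum protocols. These works do not concern incentives. The support size of approximate CE, which is the rank of the diagonal state, is studied in~\cite{SJFR26}. The correlation complexity of~\cite{Zha10,JSWZ12} counts the qubits that the players share, which are free here. For a star, our construction amounts to superdense coding~\cite{BW92}, as used in~\cite{BWGE18} to dephase dimension $d$ with randomness of dimension $\sqrt d$. In general it solves an isometric version of the biunitarity equations (see~\cite{RV16}), and comparing dimensions with the norm of a graph is a familiar idea from that subject~\cite{GHJ89}. To our knowledge, it was not known that the norm can be asymptotically attained on all bipartite graphs.

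Section~\ref{sec: pre} fixes the model. Section~\ref{sec: condition} proves the lower bounds of Theorems~\ref{thm: main} and~\ref{thm: m}, and Section~\ref{sec: explicit} proves their upper bounds. Section~\ref{sec: approx} treats payoffs and approximate equilibria, and Section~\ref{sec: open} lists some remaining questions.

\section{Definitions and notation}\label{sec: pre}

We write $[m]=\{1,\ldots,m\}$, and $F\succeq G$ if $F-G$ is positive semidefinite. For matrices, $\ip{F}{G}=\tr(F^\dag G)$ and $\|F\|_2^2=\ip{F}{F}$, while $\|F\|$ is the operator norm. In a graph, $v\sim w$ means that $v$ and $w$ are adjacent. The spectral radius is the largest eigenvalue of the adjacency matrix.

\subsection{Classical strategic games}

Alice and Bob have finite strategy sets $S_1,S_2$ and payoff functions $u_1,u_2:S_1\times S_2\to\mathbb R$. For a distribution $p$ on $S_1\times S_2$, we denote its marginals by $p_i=\sum_jp_{ij}$ and $q_j=\sum_ip_{ij}$. The vertices of the support graph are the strategies with positive marginal.

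\begin{Def}
The distribution $p$ is a \emph{correlated equilibrium (CE)} if
\[
\sum_jp_{ij}u_1(k,j)\le\sum_jp_{ij}u_1(i,j),\qquad\forall i,k\in S_1,
\]
and the corresponding inequalities hold for Bob.
\end{Def}

\subsection{Quantum strategic games}

Alice holds a space $A=\bigoplus_{i\in S_1}A_i$ and Bob holds $B=\bigoplus_{j\in S_2}B_j$, where all blocks are nonzero and finite-dimensional. Let $\Pi_i$ and $\Pi'_j$ project onto the blocks. Each player is asked to measure which block she or he is in, so a state $\rho$ on $A\otimes B$ has the \emph{outcome} $p_{ij}=\tr[(\Pi_i\otimes\Pi'_j)\rho]$. Payoffs are expectations under the outcome.

If every block has dimension one, the state is \emph{without ancillas}. This is the model of~\cite{Zha10,WZ11}. The general case, \emph{with ancillas}, is the same model for a game in which each strategy has several identical copies. For pure states it is the model of~\cite{Dec11}.

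\begin{Def}
A state is an \emph{$\epsilon$-QCE} if neither player can raise her or his payoff by more than $\epsilon$ by applying a local quantum channel before the measurement. A \emph{QCE} is a $0$-QCE.
\end{Def}

Put
\[
\rho^A_j=\tr_B[(I\otimes\Pi'_j)\rho],\qquad \rho^B_i=\tr_A[(\Pi_i\otimes I)\rho],\qquad \rho^A=\sum_j\rho^A_j,\qquad R_k=\sum_ju_1(k,j)\rho^A_j.
\]
A channel followed by Alice's measurement is a POVM $\{E_k\}_{k\in S_1}$, and every POVM arises in this way. It pays her $\sum_k\tr(E_kR_k)$. As in~\cite{WZ11}, and earlier in quantum detection theory~\cite{YKL75}, semidefinite duality gives
\begin{equation}\label{eq: dual}
\max_{\{E_k\}}\ \sum_k\tr(E_kR_k)=\min\{\tr Y:\ Y\succeq R_k\ \text{ for all }k\}.
\end{equation}
This holds for any finite family of Hermitian $R_k$. Both programs are strictly feasible, so both optima are attained.

\section{Characterization of the equilibria with a given outcome}\label{sec: condition}

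We first isolate the part of the Wei--Zhang condition that concerns ties.

\begin{Lem}\label{lem: tie}
If $\rho$ is a QCE, there is a Hermitian $Y$ such that $R_k\Pi_i=Y\Pi_i$ for all $i,k\in S_1$ with $\tr(R_k\Pi_i)=\tr(R_i\Pi_i)$.
\end{Lem}
\begin{proof}
Let $Y$ be optimal in Eq.~\eqref{eq: dual}. The POVM $\{\Pi_i\}$ is optimal too, so $\sum_i\tr((Y-R_i)\Pi_i)=0$. Each term is nonnegative and therefore zero. For $i,k$ as in the statement, it follows that $\tr((Y-R_k)\Pi_i)=0$. Since $Y-R_k\succeq0$, this gives $(Y-R_k)\Pi_i=0$.
\end{proof}

With enough ties, these equations force each player's system to carry her recommendation and nothing else of use.

\begin{Def}
A state $\rho$ is \emph{private} for $p$ if there are density matrices $\sigma_i$ on $A_i$ and $\tau_j$ on $B_j$ such that
\begin{equation}\label{eq: private}
\rho^A_j=\sum_ip_{ij}\sigma_i\quad\forall j,\qquad\qquad \rho^B_i=\sum_jp_{ij}\tau_j\quad\forall i.
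\end{equation}
\end{Def}

\begin{Lem}\label{lem: sufficient}
A private state for $p$ has outcome $p$, and is a QCE in every game that has $p$ as a CE.
\end{Lem}
\begin{proof}
The outcome is $\tr(\Pi_i\rho^A_j)=p_{ij}$. A POVM $\{E_k\}$ pays Alice
\[
\sum_{i,k}\tr(E_k\sigma_i)\sum_jp_{ij}u_1(k,j)\le\sum_{i,k}\tr(E_k\sigma_i)\sum_jp_{ij}u_1(i,j)=\sum_{i,j}p_{ij}u_1(i,j).
\]
The same computation applies to Bob.
\end{proof}

For reduced $p$ the converse holds, and a single game witnesses it.

\begin{Lem}\label{lem: necessary}
For every reduced $p$ on $[m]\times[n]$ there is a game $\mcG_p$ that has $p$ as a CE, and in which every QCE with outcome $p$, with or without ancillas, is private for $p$.
\end{Lem}
\begin{proof}
The vectors $\pi_i=(p_{ij}/p_i)_{j\in[n]}$ are distinct. Choose $\theta>0$ with $\theta\le\|\pi_i-\pi_k\|_2$ for all $i\ne k$. Alice's strategies are the elements $i\in[m]$ and the pairs $(i,l)\in[m]\times[n]$. Against $j\in[n]$ they pay
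\[
u_1(i,j)=2\pi_i(j)-\|\pi_i\|_2^2,\qquad u_1((i,l),j)=u_1(i,j)+\theta\,(\delta_{jl}-\pi_i(l)).
\]
Against any other strategy of Bob they pay $0$. Bob's strategies and payoffs are defined in the same way from the columns of $p$.

Given the recommendation $k$, strategy $i$ has expected payoff $\|\pi_k\|_2^2-\|\pi_k-\pi_i\|_2^2$. Strategy $(i,l)$ adds $\theta(\pi_k(l)-\pi_i(l))\le\|\pi_k-\pi_i\|_2^2$ to this. So $k$ is a best response, and by symmetry $p$ is a CE. Moreover, given the recommendation $i$, every $(i,l)$ ties with $i$.

Let $\rho$ be a QCE with outcome $p$. It is supported on the blocks indexed by $[m]$ and $[n]$, so $R_{(i,l)}-R_i=\theta(\rho^A_l-\pi_i(l)\rho^A)$. By Lemma~\ref{lem: tie},
\[
\rho^A_l\,\Pi_i=\pi_i(l)\,\rho^A\Pi_i,\qquad\forall i\in[m],\ l\in[n].
\]
Combining this with the adjoint of the same equation for $k$, we get
\[
\pi_i(l)\,\Pi_k\rho^A\Pi_i=\Pi_k\rho^A_l\Pi_i=\pi_k(l)\,\Pi_k\rho^A\Pi_i.
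\]
If $k\ne i$, some $l$ has $\pi_i(l)\neq\pi_k(l)$, so $\Pi_k\rho^A\Pi_i=0$. Hence $\rho^A_l=\sum_i\pi_i(l)\Pi_i\rho^A\Pi_i$. This is the first half of Eq.~\eqref{eq: private}, with $\sigma_i=\Pi_i\rho^A\Pi_i/p_i$. The second half is symmetric.
\end{proof}

Next we show that a private state must have large rank.

\begin{Lem}\label{lem: rank}
Let the support graph of $p$ have maximum degree $\Delta$ and spectral radius $\lambda$. A private state for $p$ has rank at least $\lambda$, and at least $\Delta$ if it is without ancillas.
\end{Lem}
\begin{proof}
Let $r=\rank\rho$, and label the vertices by $c_i=\rank\sigma_i$ and $c_j=\rank\tau_j$. Fix a row $i$. The operator $(\Pi_i\otimes I)\rho(\Pi_i\otimes I)$ is a sum of at most $r$ unnormalized pure states. Its marginal on $A$ is $p_i\sigma_i$, so each of them has Schmidt rank at most $c_i$. Its marginal on $B$ therefore has rank at most $rc_i$. But this marginal is $\sum_jp_{ij}\tau_j$, which has rank $\sum_{j\sim i}c_j$. The same argument applies to columns, so
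\[
\sum_{w\sim v}c_w\le rc_v\qquad\text{for every vertex }v.
\]
Taking the inner product with a nonnegative eigenvector for $\lambda$ gives $\lambda\le r$. Without ancillas all $c_v$ are $1$, and the inequality reads $\Delta\le r$.
\end{proof}

Lemmas~\ref{lem: necessary} and~\ref{lem: rank} prove the first part of Theorem~\ref{thm: main}. The lower bound in Theorem~\ref{thm: m} leaves no room for added strategies, so the ties have to come from the game itself.

\begin{Cor}\label{cor: coordination}
Consider the coordination game $u_1(i,j)=u_2(i,j)=\delta_{ij}$ on $[m]\times[m]$, and let $p$ be uniform on $\{(i,j):j\ne i+1\}$. Then $p$ is a CE, and every QCE with outcome $p$ has rank at least $m$, even with ancillas.
\end{Cor}
\begin{proof}
Each diagonal entry of $p$ is a largest entry of its row and of its column, so $p$ is a CE. Let $\rho$ be a QCE with outcome $p$. Here $R_j=\rho^A_j$ and $\tr(R_j\Pi_i)=p_{ij}$. If $i\sim j$, then $p_{ij}=p_{ii}$, and Lemma~\ref{lem: tie} gives $\rho^A_j\Pi_i=Y\Pi_i$. Otherwise $p_{ij}=0$, and positivity gives $\rho^A_j\Pi_i=0$.

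Any two rows have different supports. Name them $i$ and $k$ so that some column $j$ is adjacent to $i$ and not to $k$. Then $\Pi_kY\Pi_i=\Pi_k\rho^A_j\Pi_i=0$. As $Y$ is Hermitian, it is block diagonal, and $\rho^A_j=\sum_{i\sim j}\Pi_iY\Pi_i$. This is the first half of Eq.~\eqref{eq: private}, with $\sigma_i=\Pi_iY\Pi_i/p_{ii}=\Pi_i\rho^A_i\Pi_i/p_{ii}$. The columns also have different supports, so the second half follows in the same way.

The support graph has $2m$ vertices and $m^2-m+1$ edges. Its spectral radius is at least its average degree, which exceeds $m-1$. Now apply Lemma~\ref{lem: rank}.
\end{proof}

\section{A constructive proof of the upper bounds}\label{sec: explicit}

By Lemma~\ref{lem: sufficient} it is enough to build private states of low rank. The constructions in this section work for every $p$, reduced or not.

\subsection{Without ancillas: rank $\Delta$ by an edge coloring}

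\begin{Lem}\label{lem: konig}
If the support graph of $p$ has maximum degree $\Delta$, then $p$ has a private state of rank $\Delta$ without ancillas.
\end{Lem}
\begin{proof}
By K\H{o}nig's edge coloring theorem, the edges split into $\Delta$ matchings. For the $e$-th matching let $\ket{\psi_e}=\sum\sqrt{p_{ij}}\ket{i}\ket{j}$, summed over its edges, and put $\rho=\sum_e\ket{\psi_e}\bra{\psi_e}$. A matching has at most one edge at $j$, so $\rho^A_j=\sum_ip_{ij}\ket{i}\bra{i}$. The same holds for Bob.
\end{proof}

Together with Corollary~\ref{cor: coordination}, this proves Theorem~\ref{thm: m}.

\subsection{With ancillas: rank $(1+o(1))\lambda$ by an explicit state}

With ancillas, several edges at a vertex of high degree can share a color. In exchange, each of them uses several colors at its other end. The rate of exchange is set by the ancilla dimensions.

Give each vertex $v$ a positive integer $c_v$. For a fraction $b/a$ in lowest terms, let $n_v(b/a)$ be the number of neighbors $w$ of $v$ with $c_w/c_v=b/a$. Define the \emph{load} of $v$ by
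\[
L_v=\sum_{b/a}b\,\Big\lceil\frac{n_v(b/a)}{a}\Big\rceil.
\]

\begin{Lem}\label{lem: load}
For any choice of the $c_v$, there is a private state for $p$ of rank at most $r=\max_vL_v$.
\end{Lem}
\begin{proof}
At each vertex $v$, divide the edges with ratio $b/a$ into $\lceil n_v(b/a)/a\rceil$ bundles of at most $a$ edges. Within such a bundle, give the edges distinct labels from $\mbZ_a$, and give the bundle an interval of $b$ consecutive elements of $\mbZ_r$. Since $L_v\le r$, the intervals of all bundles at $v$ can be taken disjoint. Different vertices make these choices with no regard for each other.

Let $A_i=\mathbb C^{\mbZ_r}\otimes\mathbb C^{c_i}$ and $B_j=\mathbb C^{\mbZ_r}\otimes\mathbb C^{c_j}$, and let the referee keep $W=\mathbb C^{\mbZ_r}$. Consider an edge $ij$, and write $c_i=ag$ and $c_j=bg$ with $a,b$ coprime. At $i$ the edge has a label $k\in\mbZ_a$ and an interval $\{\alpha,\ldots,\alpha+b-1\}$. At $j$ it has a label $l\in\mbZ_b$ and an interval $\{\beta,\ldots,\beta+a-1\}$. With $\omega_a$ denoting a primitive $a$-th root of unity, define the unit vector
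\[
\ket{\phi_{ij}}=\frac1{\sqrt{rabg}}\sum_{e\in\mbZ_r}\sum_{\mu=0}^{a-1}\sum_{\nu=0}^{b-1}\sum_{t=0}^{g-1}
\omega_a^{k\mu}\omega_b^{l\nu}\,
\ket{e-\alpha-\nu,\ \mu g+t}_{A_i}\,\ket{e-\beta-\mu,\ \nu g+t}_{B_j}\,\ket{e}_W.
\]
We claim that for all edges $ij$, $ij'$ and $i'j$,
\begin{equation}\label{eq: biunitary}
\tr_{AW}\ket{\phi_{ij}}\bra{\phi_{ij'}}=\delta_{jj'}\frac{I_{B_j}}{rc_j},\qquad
\tr_{BW}\ket{\phi_{ij}}\bra{\phi_{i'j}}=\delta_{ii'}\frac{I_{A_i}}{rc_i}.
\end{equation}

The definition is symmetric in the two players, so we check the first identity. Mark the parameters and summation indices of $ij'$ with primes. A term survives the partial trace exactly when
\[
e=e',\qquad \alpha+\nu=\alpha'+\nu'\ \text{ in }\mbZ_r,\qquad \mu g+t=\mu'g'+t'.
\]
If the two edges lie in different bundles at $i$, the second condition never holds. If they lie in the same bundle, they have the same $a,b,g,\alpha$, and the conditions say that $(e,\nu,\mu,t)=(e',\nu',\mu',t')$. The partial trace is then
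\[
\frac1{rabg}\sum_\mu\omega_a^{(k-k')\mu}\sum_{\nu,t}\omega_b^{(l-l')\nu}
\sum_{e\in\mbZ_r}\ket{e-\beta-\mu,\ \nu g+t}_{B_j}\,\bra{e-\beta'-\mu,\ \nu g+t}_{B_{j'}}.
\]
Replacing $e$ by $e+\mu$ shows that the last sum does not depend on $\mu$. If $j\ne j'$, then $k\ne k'$ and the sum over $\mu$ vanishes. If $j=j'$, we obtain $I_{B_j}/(rbg)$. This proves Eq.~\eqref{eq: biunitary}.

Now put $\ket{\Psi}=\sum_{i\sim j}\sqrt{p_{ij}}\ket{\phi_{ij}}$ and $\rho=\tr_W\ket{\Psi}\bra{\Psi}$. The state $\rho$ has rank at most $r$, and
\[
\rho^B_i=\sum_{j,j'}\sqrt{p_{ij}p_{ij'}}\,\tr_{AW}\ket{\phi_{ij}}\bra{\phi_{ij'}}=\sum_jp_{ij}\frac{I_{B_j}}{rc_j}.
\]
The formula for $\rho^A_j$ is symmetric, so $\rho$ is private.
\end{proof}

It remains to choose the $c_v$. Without the ceilings, a Perron vector would make every load at most $\lambda$. The ceiling costs nothing for an integer ratio and at most $1$ for the inverse of an integer, but other ratios can be expensive. So we round the Perron vector to a fine grid that has only finitely many other ratios.

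\begin{Lem}\label{lem: rounding}
If the support graph has spectral radius $\lambda$, the $c_v$ can be chosen so that all loads are at most $2\lambda+\log_2(2\lambda)$. For large $\lambda$ they can be chosen so that all loads are at most $\big(1+O((\log\log\lambda)^2/\log\lambda)\big)\lambda$.
\end{Lem}
\begin{proof}
Taking a Perron vector on each connected component gives numbers $f_v>0$ with $\sum_{w\sim v}f_w\le\lambda f_v$. Fix an integer $K\ge1$. Let $\gamma=(K+1)/K$ and $J=K(K+1)$, and let $H$ be the least integer with $\gamma^H\ge J$. Consider the grid
\[
\mathcal C=\{J^t\gamma^h:\ t,h\in\mbZ,\ 0\le h<H\}.
\]
Consecutive elements of $\mathcal C$ differ by a factor of at most $\gamma$, so we can pick $c_v\in\mathcal C$ with $f_v/\gamma<c_v\le f_v$. Multiplying by a common denominator makes all $c_v$ integers and does not change their ratios. We have $\sum_{w\sim v}c_w/c_v\le\gamma\lambda$ for every $v$. In particular, every ratio along an edge lies between $1/(2\lambda)$ and $2\lambda$. Also,
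\begin{equation}\label{eq: waste}
L_v\le\gamma\lambda+\sum_{b/a:\ a>1,\ n_v(b/a)>0}b.
\end{equation}

If $K=1$, all ratios are powers of two. The sum in Eq.~\eqref{eq: waste} is then at most $\log_2(2\lambda)$, which gives the first bound.

If $K\ge2$, each ratio has the form $J^t\gamma^h=K^{t-h}(K+1)^{t+h}$ with $|h|<H$. There are three cases.
\begin{itemize}
\item If $t\ge H$, the ratio is an integer and does not appear in the sum.
\item If $t\le-H$, then $b=1$, and $a\le2\lambda$ is a product of powers of $K$ and $K+1$. There are at most $(2+\log_2\lambda)^2$ such ratios.
\item If $|t|<H$, then $b\le(K+1)^{|t-h|+|t+h|}\le(K+1)^{2H}$. There are at most $4H^2$ such ratios.
\end{itemize}
Therefore
\[
L_v\le(1+1/K)\lambda+(2+\log_2\lambda)^2+4H^2(K+1)^{2H}.
\]
Since $H=O(K\log K)$, the last term is $\exp(O(K\log^2K))$. It is at most $\sqrt\lambda$ if we take $K=\lfloor\kappa\log\lambda/(\log\log\lambda)^2\rfloor$ with a small absolute constant $\kappa>0$. This gives the second bound.
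\end{proof}

This completes the proof of Theorem~\ref{thm: main}. On some graphs no rounding is needed.

\begin{Cor}\label{cor: biregular}
Suppose that all rows have degree $\Delta_1$, all columns have degree $\Delta_2$, and $\lambda=\sqrt{\Delta_1\Delta_2}$ is an integer. Then the least rank of a private state for $p$, with ancillas, is exactly $\lambda$.
\end{Cor}
\begin{proof}
Take $c_v=\Delta_1$ on rows and $c_v=\lambda$ on columns. At a vertex of degree $d$, the only ratio is $\lambda/d$. Its denominator in lowest terms divides $d$, so the load is $\lambda$. Apply Lemmas~\ref{lem: load} and~\ref{lem: rank}.
\end{proof}

With ancillas, the question of rank arises only for two players. Given three or more, purify the diagonal state of a CE, encode the purifying register with the two-out-of-three quantum secret sharing scheme of~\cite{CGL99}, and hand the shares to three different players. A single share is in a product state with all the recommendations, so the resulting pure state is a QCE.

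\section{Bounds for payoffs and approximate equilibria}\label{sec: approx}

So far the outcome was prescribed and the equilibrium was exact. We now prove a lower bound that needs neither assumption, and then show that its dependence on the error is optimal.

\subsection{Lower bound: a game in which low rank earns nothing}

The game combines the inner product function, a standard hard case for entangled players~\cite{CDNT98}, with side bets that punish a predictable opponent, in the spirit of~\cite{Alt94}. Let $N=2^n$. A player can either \emph{play} a pair $(x,a)\in\mathbb F_2^n\times\mathbb F_2$, or \emph{bet} a pair $(z,s)$ with $z\in\mathbb F_2^n\setminus\{0\}$ and $s\in\{\pm1\}$. This makes $4N-2$ strategies. Alice's payoffs are as follows, and Bob's are symmetric.
\[
\begin{array}{l|cc}
 & \text{Bob plays }(y,b) & \text{Bob bets}\\ \hline
\text{Alice plays }(x,a) & \ 1\text{ if }a+b=x\cdot y,\text{ else }0\ & -1\\
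\text{Alice bets }(z,s) & 1+s(-1)^{z\cdot y} & 0
\end{array}
\]

Consider first a state $\rho$ under which both players always play. Let $P^a_x$ and $Q^b_y$ project onto the blocks of $(x,a)$ and $(y,b)$, and put $P_x=P^0_x+P^1_x$ and $Q_y=Q^0_y+Q^1_y$. The \emph{error} of $\rho$ is the probability that $a+b\ne x\cdot y$. Alice's \emph{betting advantage} is
\[
\max_{\{E_{z,s}\}}\ \sum_{z\ne0,\ s=\pm1}s\tr(E_{z,s}M_z),\qquad\text{where }\ M_z=\sum_y(-1)^{z\cdot y}\tr_B[(I\otimes Q_y)\rho]
\]
and the maximum is over POVMs. It is nonnegative, as a uniformly random bet shows. Bob's advantage is defined symmetrically.

\begin{Lem}\label{lem: robust}
Let $0<\delta\le1/2$. If $\rho$ has rank at most $r$, error at most $\delta$, and both betting advantages less than $\delta/\sqrt N$, then
\[
(1+\delta)\sqrt{r/N}\ \ge\ 1-2\sqrt{6\delta(1+\delta)}.
\]
\end{Lem}
\begin{proof}
We use two elementary facts about Hermitian matrices.
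\begin{itemize}
\item[(i)] If $-G\preceq F\preceq G$, then $\|F\|_2\le\|G\|_2$, because $\tr((G-F)(G+F))\ge0$.
\item[(ii)] If $\sigma$ is positive definite and $0\preceq F\preceq c\,\sigma$, then $\|\sigma^{-1/4}F\sigma^{-1/4}\|_2^2=\tr(F\sigma^{-1/2}F\sigma^{-1/2})\le c\tr F$.
\end{itemize}
Choose bases in which all the projectors are diagonal. Write $\rho=\sum_{e=1}^r\ket{\psi_e}\bra{\psi_e}$, and let $\Psi_e$ be the coefficient matrix of $\ket{\psi_e}$. Put
\[
\Lambda(G)=\sum_e\Psi_eG\Psi_e^\dag,\qquad\Lambda^*(F)=\sum_e\Psi_e^\dag F\Psi_e.
\]
For diagonal $F$ and $G$, we have $\Lambda(G)=\tr_B[(I\otimes G)\rho]$, and $\Lambda^*(F)$ is the transpose of $\tr_A[(F\otimes I)\rho]$. Transposition maps POVMs to POVMs, so the hypotheses are symmetric in $\Lambda$ and $\Lambda^*$.

\medskip\noindent\emph{Step 1: weights from the dual program.}
By Eq.~\eqref{eq: dual} there is a $Y$ with $Y\succeq\pm M_z$ for all $z\ne0$ and $\tr Y<\delta/\sqrt N$. In particular $Y\succeq0$. After adding a multiple of the identity, $Y$ is positive definite and $\tr Y=\delta/\sqrt N$. Let $\sigma=\Lambda(I)+\sqrt N\,Y$, which has trace $1+\delta$. By (i) and (ii), the quantity $\|\sigma^{-1/4}M_z\sigma^{-1/4}\|_2^2$ is at most $\delta/N$ for $z\ne0$, and at most $1$ for $z=0$. Parseval's identity gives
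\[
\sum_y\|\sigma^{-1/4}\Lambda(Q_y)\sigma^{-1/4}\|_2^2=\frac1N\sum_z\|\sigma^{-1/4}M_z\sigma^{-1/4}\|_2^2\le\frac{1+\delta}N.
\]
Bob's side yields a positive definite $\tau\succeq\Lambda^*(I)$ of trace $1+\delta$ with the corresponding property. Define
\[
K_e=\sigma^{-1/4}\Psi_e\tau^{-1/4},\qquad T(G)=\sum_eK_eGK_e^\dag,\qquad T^*(F)=\sum_eK_e^\dag FK_e,
\]
and let $F_x=\sigma^{1/4}P_x\sigma^{1/4}$ and $G_y=\tau^{1/4}Q_y\tau^{1/4}$. The map $T$ is a variant of the one behind quantum maximal correlation~\cite{Bei13}. In this notation we have shown that
\begin{equation}\label{eq: collision}
\sum_y\|T(G_y)\|_2^2\le\frac{1+\delta}N,\qquad\sum_x\|T^*(F_x)\|_2^2\le\frac{1+\delta}N.
\end{equation}

Note that $\ip{\sigma^{1/2}}{T(\tau^{1/2})}=\tr\rho=1$. Also, $T$ is a contraction for $\|\cdot\|_2$. Indeed, $T(\tau^{1/2})\preceq\sigma^{1/2}$ and $T^*(\sigma^{1/2})\preceq\tau^{1/2}$, so the positive map $T^*T$ satisfies $T^*T(\tau^{1/2})\preceq\tau^{1/2}$. As $\tau$ is positive definite, the powers of $T^*T$ are bounded. Being self-adjoint, $T^*T$ has norm at most $1$.

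\medskip\noindent\emph{Step 2: using the small error.}
Let $U=(\sum_xF_x^2)^{1/2}$ and $V=(\sum_yG_y^2)^{1/2}$. We show that $\ip{U}{T(V)}$ is nearly $1$. Put $\bar F_x=\sigma^{1/4}(P^0_x-P^1_x)\sigma^{1/4}$ and $\bar G_y=\tau^{1/4}(Q^0_y-Q^1_y)\tau^{1/4}$. By (i), $\|\bar F_x\|_2\le\|F_x\|_2$ and $\|T(\bar G_y)\|_2\le\|T(G_y)\|_2$. The expectation of $(-1)^{a+b+x\cdot y}$ is at least $1-2\delta$, and the matrix $[(-1)^{x\cdot y}]$ has operator norm $\sqrt N$. So by Eq.~\eqref{eq: collision},
\[
1-2\delta\le\sum_{x,y}(-1)^{x\cdot y}\ip{\bar F_x}{T(\bar G_y)}
\le\sqrt N\Big(\sum_x\|F_x\|_2^2\Big)^{1/2}\Big(\sum_y\|T(G_y)\|_2^2\Big)^{1/2}\le\sqrt{1+\delta}\,\|U\|_2.
\]
Thus $\|U\|_2^2\ge(1-2\delta)^2/(1+\delta)\ge1-5\delta$.

The square root is operator monotone, so $U\succeq F_x$ for each $x$. Since $\sum_xF_x=\sigma^{1/2}$, we get $\ip{U}{\sigma^{1/2}}\ge\sum_x\tr F_x^2=\|U\|_2^2$. Therefore
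\[
\|U-\sigma^{1/2}\|_2^2\le1+\delta-\|U\|_2^2\le6\delta,
\]
and in particular $\|U\|_2^2\le1+\delta$. The same bounds hold for $V$ and $\tau^{1/2}$. As $T$ is a contraction,
\begin{equation}\label{eq: large}
\ip{U}{T(V)}=1+\ip{U-\sigma^{1/2}}{T(\tau^{1/2})}+\ip{U}{T(V-\tau^{1/2})}\ge1-2\sqrt{6\delta(1+\delta)}.
\end{equation}

\medskip\noindent\emph{Step 3: using the rank.}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq: cs}
\ip{U}{T(V)}=\sum_e\ip{UK_e}{K_eV}\le\sqrt{\tr(U^2\,T(I))\,\tr(V^2\,T^*(I))}.
\end{equation}
For any $r$ matrices $C_e$ of the same size,
\[
\Big\|\sum_eC_eC_e^\dag\Big\|_2^2\le r\sum_e\|C_eC_e^\dag\|_2^2=r\sum_e\|C_e^\dag C_e\|_2^2\le r\Big\|\sum_eC_e^\dag C_e\Big\|_2^2,
\]
where the last step holds because positive matrices have nonnegative inner products. With $C_e=F_x^{1/2}K_e$, this says that $\|F_x^{1/2}T(I)F_x^{1/2}\|_2^2\le r\|T^*(F_x)\|_2^2$. Using Eq.~\eqref{eq: collision} again,
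\[
\tr(U^2\,T(I))=\sum_x\ip{F_x}{F_x^{1/2}T(I)F_x^{1/2}}\le\|U\|_2\sqrt{\frac{r(1+\delta)}N}\le(1+\delta)\sqrt{\frac rN}.
\]
The same bound holds for $\tr(V^2\,T^*(I))$. Substituting both in Eq.~\eqref{eq: cs} and comparing with Eq.~\eqref{eq: large} proves the lemma.
\end{proof}

\begin{proof}\textbf{of Theorem~\ref{thm: payoff}.}
Let $p$ be uniform on the pairs of plays with $a+b=x\cdot y$. Given her recommendation, Alice earns $1$ by following it, and no other play earns more. Every bet earns $1$ on average, since $y$ is uniform. So $p$ is a CE. Its support graph is $N$-regular, and Lemmas~\ref{lem: konig} and~\ref{lem: sufficient} give the first item.

Now let $\rho$ be any $\epsilon$-QCE of rank $r$. Let $w$ be the probability that both play, $w_1$ the probability that only Alice plays, and $w_2$ the probability that only Bob plays. Alice's payoff lies in $[-w_1,\,w+2w_2]$. If $w>0$, let $\rho'$ be the state obtained by projecting each side onto the sum of its play blocks and normalizing. It has rank at most $r$. Denote its error by $\ell$ and Alice's betting advantage in it by $\eta$.

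Alice can deviate as follows. She first measures only whether she is told to play or to bet. If she is told to bet, she completes the prescribed measurement. Otherwise she bets according to an optimal POVM for $\rho'$, or arbitrarily if $w=0$. This gains exactly $w_1+w(\ell+\eta)$, where the second term is absent if $w=0$. All terms are nonnegative, and Bob has the same deviation. Hence $w_1,w_2\le\epsilon$, and if $w>0$, the error and both betting advantages of $\rho'$ are at most $\epsilon/w$.

If $\epsilon=0$ and $w>0$, Lemma~\ref{lem: robust} applies with every small $\delta>0$ and gives $r\ge N$. So a QCE with $r<N$ has $w=w_1=w_2=0$, which proves the second item.

If $w>300\,\epsilon\sqrt N$, Lemma~\ref{lem: robust} applies with $\delta=1/300$. It gives $\sqrt{r/N}>0.714$, so $r>N/2$. Thus $r\le N/2$ implies that each payoff is at most $w+2\epsilon\le302\,\epsilon\sqrt N$, which is the third item.
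\end{proof}

\subsection{Upper bound: small gain from a random state}

For the matching upper bound we use the fact that a small register can lock the information in a random state against all measurements. This idea comes from information locking~\cite{HLSW04,FHS13}. We need the following bound of Bandeira and van Handel~\cite[Theorem 3.1]{BvH16}. Let $X$ be an $n_1\times n_2$ matrix with independent centered real Gaussian entries. Let $s_1^2$ and $s_2^2$ be the largest row sum and the largest column sum of the variances, and let $s_*^2$ be the largest variance. Then for $0<\theta\le1/2$,
\begin{equation}\label{eq: bvh}
\mathbb E\|X\|\le(1+\theta)\Big(s_1+s_2+5s_*\sqrt{\frac{\log\min\{n_1,n_2\}}{\log(1+\theta)}}\Big).
\end{equation}

\begin{Thm}\label{thm: random}
Let $p$ be a CE of a two-player game with payoffs in $[0,1]$. For every integer $r\ge1$ there is a $(10/\sqrt r)$-QCE with ancillas that has rank at most $r$ and outcome exactly $p$.
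\end{Thm}
\begin{proof}
Add $1$ to all payoffs, which changes no gain. Below, $i$ and $j$ range over strategies with positive marginal, and we work on the sum of their blocks. Let $\dim A_i=c_i=\lceil Dp_i\rceil$, $\dim B_j=d_j=\lceil Dq_j\rceil$ and $\dim W=r$, where $D\to\infty$ with everything else fixed. Take independent vectors $g_{ij}\in A_i\otimes B_j\otimes W$ with independent centered real Gaussian coordinates of variance $1/(c_id_jr)$. Let $\rho$ be the marginal on $A\otimes B$ of $\sum_{ij}\sqrt{p_{ij}}\,g_{ij}/\|g_{ij}\|_2$. It has outcome $p$ and rank at most $r$.

Put $h_i=\sum_jp_{ij}u_1(i,j)\ge p_i$ and $Y=\sum_i(h_i/c_i)\Pi_i$. Then $\tr Y$ is Alice's payoff, which is at most $2$. For each $k\in S_1$ we have $Y^{-1/2}R_kY^{-1/2}=X_kX_k^\dag$, where the $(i,j)$ block of $X_k$ is
\[
\sqrt{u_1(k,j)\,p_{ij}\,c_i/h_i}\ \ g_{ij}/\|g_{ij}\|_2,
\]
viewed as a $c_i\times d_jr$ matrix. Let $\tilde X_k$ be the same matrix without the divisions by $\|g_{ij}\|_2$. Its entries are independent Gaussians, and in block $(i,j)$ their variance is $u_1(k,j)p_{ij}/(h_id_jr)=O(1/D)$. The row and column sums of the variances are
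\[
\sum_j\frac{u_1(k,j)p_{ij}}{h_i}\le1\qquad\text{and}\qquad
\sum_i\frac{c_i\,u_1(k,j)p_{ij}}{h_id_jr}\le\frac2r\sum_i\frac{c_i\,p_{ij}}{p_i\,d_j}=\frac2r+o(1).
\]
The first inequality is the CE condition. Letting $\theta\to0$ slowly in Eq.~\eqref{eq: bvh}, we get $\mathbb E\|\tilde X_k\|\le1+\sqrt{2/r}+o(1)$.

The norm $\|\tilde X_k\|$ is an $O(D^{-1/2})$-Lipschitz function of standard Gaussians. By Gaussian concentration, it obeys the same bound with probability $1-o(1)$. So does $\|X_k\|$, because the number of blocks is fixed, each block of $\tilde X_k$ has norm at most $\|\tilde X_k\|$, and $\|g_{ij}\|_2\to1$ in probability. Hence with probability $1-o(1)$ we have $R_k\preceq(1+\sqrt{2/r}+o(1))^2\,Y$ for all $k$. By Eq.~\eqref{eq: dual}, Alice then gains at most
\[
2\big((1+\sqrt{2/r})^2-1\big)+o(1)=\frac{4\sqrt2}{\sqrt r}+\frac4r+o(1)<\frac{10}{\sqrt r}.
\]
The same holds for Bob with probability $1-o(1)$, so for large $D$ some choice of the $g_{ij}$ works for both.
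\end{proof}

\begin{Cor}\label{cor: approx}
For $0<\epsilon\le1$, let $r(m,\epsilon)$ be the least $r$ with the following property: in every two-player game with at most $m$ strategies per player and payoffs in $[0,1]$, every CE is the outcome of an $\epsilon$-QCE with ancillas of rank at most $r$. Then $r(m,\epsilon)=\Theta(\min\{m,1/\epsilon^2\})$.
\end{Cor}
\begin{proof}
Theorems~\ref{thm: m} and~\ref{thm: random} give $r(m,\epsilon)\le\min\{m,\lceil100/\epsilon^2\rceil\}$. For the lower bound, let $N\ge2$ be the largest power of two with $4N\le m$ and $906\,\epsilon\sqrt N\le1/2$. If there is none, then $\min\{m,1/\epsilon^2\}=O(1)$ and the claim is trivial. Rescale the game of Theorem~\ref{thm: payoff} by $u\mapsto(u+1)/3$. An $\epsilon$-QCE of the rescaled game is a $3\epsilon$-QCE of the original one. If its rank is at most $N/2$, it pays at most $1/2$ there, whereas a CE pays $1$. So $r(m,\epsilon)>N/2=\Omega(\min\{m,1/\epsilon^2\})$.
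\end{proof}

\section{Open problems}\label{sec: open}

We close with three questions that our arguments do not settle.
\begin{enumerate}
\item Does every distribution have a private state of rank $\lambda+O(1)$, or even $\lceil\lambda\rceil$? Corollary~\ref{cor: biregular} gives rank $\lambda$ for biregular graphs with integer $\lambda$.

\item How large must the ancillas be for the rank to drop from $\Delta$ to $O(\lambda)$?

\item Does Theorem~\ref{thm: random} hold without ancillas, or must the rank of an $\epsilon$-QCE with a given outcome then grow with the size of the game?
\end{enumerate}

\end{document}
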